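\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\rank}{rank}

\title{Sorting with Expert Verifications by Breaking Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Vitercik, Zampetakis, and Zhang: if a graph of crowdsourced comparisons has $k$ ambiguous simple edges, then $O(k)$ expert verifications suffice to sort it. Our proof gives each element a counter that starts at its degree. Whenever two positive counters are equal, one verification identifies a counter that is too large, and we decrease it. The counters are too large by at most $2k$ in total, so $2k$ verifications suffice. We show that the constant $2$ is optimal.

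The same argument analyzes the original algorithm, \textsf{CandidateSort}. Its bound holds as printed for every fixed ambiguity width. It holds uniformly in the width once a stopping rule is added, and we show that uniformity fails for the printed schedule.
\end{abstract}

\section{Introduction}

Crowd workers can cheaply compare essays, translations, or search results, but they are unreliable when two items are close in quality. An expert can settle such comparisons at a much higher price. To obtain an exact ranking, we must therefore decide which comparisons to send to the expert.

The classical theory of noisy sorting treats errors as independent coin flips~\cite{FRPU}. Vitercik, Zampetakis, and Zhang~\cite{VZZ} proposed a model closer to crowdsourcing, based on just noticeable differences (JND). Workers order distant pairs correctly and disagree on close pairs, except for $k$ close pairs on which they are unanimous and possibly wrong. The main result of that paper~\cite[Theorem~3.6]{VZZ} is that the ranking can be recovered with $O(k)$ verifications, even though these pairs are unknown. In particular, the bound has no additive term depending on the number of items.

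\subsection{Our Contribution}

The proof in~\cite{VZZ}, which is the only earlier one we know of, follows two interleaved heap processes and counts the rounds that each element spends in a heap. It analyzes the case $k=0$, relates the counts to degrees, and introduces the corruptions one at a time. It then bounds a sum of logarithms using Lagrangian duality. Correctness is a separate theorem.

We replace these steps with a single invariant: \emph{no counter ever falls below the uncorrupted degree of its element}. This invariant gives both correctness and the number of verifications. The complete argument consists of Lemma~\ref{lem:untie} and Theorem~\ref{thm:main}, and it uses no outside results.

\subsubsection{Our Results}

Let $n$ be the number of elements and $\nu$ the ambiguity width (Section~\ref{sec:model}).
\begin{enumerate}
\item \textbf{Adversarial Model.} Theorem~\ref{thm:main} shows that a deterministic algorithm, \textsf{TieSort}, sorts with at most $2k$ verifications. Theorem~\ref{thm:lb} shows that no smaller constant is possible.
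\item \textbf{\textsf{CandidateSort}.} The algorithm of~\cite{VZZ} amounts to one order of breaking the ties. Theorem~\ref{thm:cs} deduces its $O(k)$ bound with an absolute constant, provided that each process stops when its degree threshold reaches zero. The printed pseudocode lacks this rule. For that version, Proposition~\ref{prop:printed} proves the $O(k)$ bound for every fixed $\nu$ and shows that the constant must depend on $\nu$.
\item \textbf{JND Model.} With threshold $\delta$ and $r$ comparisons per pair, Corollary~\ref{cor:jnd} bounds the expected number of verifications by $4n\delta 2^{-r}$, using only linearity of expectation.
\end{enumerate}

\subsection{Related Work}

We take the model and two observations from~\cite{VZZ}. First, each corruption raises one in-degree and one out-degree. Second, in-degrees locate the small elements while out-degrees locate the large ones. Our lower bound also uses their method of making adjacent elements indistinguishable.

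The tie-breaking rule has precedents in other settings. If counter values are viewed as table cells, it is the collision rule of Amble and Knuth's ordered hash tables~\cite{AK} with linear probing: two colliding keys are compared, and the outcome decides which one moves on. Counting moves by total displacement is standard for linear probing and parking functions~\cite{Peterson,KW}. Hopkins, McConville, and Propp~\cite{HMP} study sorting under a related rule in which both colliding chips move. Our contribution is to apply such a rule to corrupted degrees.

Ajtai, Feldman, Hassidim, and Nelson~\cite{AFHN} study approximate sorting under JND noise without an expert. Bai and Coester~\cite{BC} combine unreliable and exact comparisons, but their model requires $\Omega(n)$ exact comparisons even when there are no errors. Algorithms for sorting under partial information~\cite{HHIRTT} can avoid that cost, but they assume that the given comparisons are correct.

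\section{Model}\label{sec:model}

A set $V$ of $n$ elements has an unknown linear order $\prec$. We write $\rank(x)\in\{1,\dots,n\}$ for the position of $x$, with the smallest element first. A \emph{verification} reveals the order of two elements.

The input is a directed graph on $V$ in which an edge $x\to y$ reports that $x$ is larger than $y$. Each pair is joined either in both directions, by a \emph{two-cycle}, or in one direction, by a \emph{simple edge}. The degrees $d_{in}(x)$ and $d_{out}(x)$ count only simple edges.

\begin{definition}[\cite{VZZ}]
Let $0\le\nu\le n-1$. A graph $H$ is \emph{$\nu$-ambiguous} if its simple edges are all correct and, for each $i$, the element of rank $i$ forms two-cycles with exactly $\min\{i-1,\nu\}$ smaller elements and exactly $\min\{n-i,\nu\}$ larger elements. A graph $G$ has \emph{$k$ ambiguous simple edges} if it arises from such an $H$ by turning $k$ two-cycles into simple edges, oriented arbitrarily.
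\end{definition}

The definition in~\cite{VZZ} has separate parameters $\nu_+,\nu_-$ for the two sides. This is no more general, since counting the two-cycles from either end gives $\sum_{j=0}^{n-1}\min\{j,\nu_+\}=\sum_{j=0}^{n-1}\min\{j,\nu_-\}$, which forces $\nu_+=\nu_-$ in the range $0,\dots,n-1$.

The algorithm receives $G$ and $\nu$. We assume throughout that $2\nu<n$, as the original proof does through~\cite[Lemma~3.3]{VZZ}. This assumption is necessary. Without it, the elements of ranks $\nu$ and $\nu+1$ have no simple edges in $H$, so a verification is needed even when $k=0$.

Let $m=n-1-\nu$, so that $2m\ge n-1$. By definition, the degrees in $H$ are
\[
f_{in}(x)=\max\{n-\nu-\rank(x),\,0\},\qquad f_{out}(x)=\max\{\rank(x)-1-\nu,\,0\}.
\]
Thus $f_{in}$ takes the values $m,m-1,\dots,1,0,\dots,0$ from the smallest element to the largest, and $f_{out}$ takes these values from the largest to the smallest. Each ambiguous edge adds one to an in-degree and one to an out-degree. Hence the degrees in $G$ satisfy
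\begin{equation}\label{eq:excess}
d_{in}\ge f_{in}\quad\text{and}\quad\sum_{x\in V}\bigl(d_{in}(x)-f_{in}(x)\bigr)=k,
\end{equation}
and likewise for out-degrees.

\section{Results}

Section~\ref{sec:tiesort} proves the main theorem, and Section~\ref{sec:cs} applies the argument to \textsf{CandidateSort}. Sections~\ref{sec:jnd} and~\ref{sec:lb} treat the JND model and the lower bound.

\subsection{\textsf{TieSort} Algorithm}\label{sec:tiesort}

The positive values of $f_{in}$ are distinct, so a tie between positive in-degrees is evidence of a corruption. Algorithm~\ref{alg:untie} removes these ties in any order.

\begin{algorithm}[ht]
\caption{\textsf{Untie}}\label{alg:untie}
\begin{algorithmic}
\State $c(x)\gets\min\{d_{in}(x),m\}$ for every $x\in V$
\While{two elements have the same positive counter $c$}
  \State Verify the pair, and subtract $1$ from the counter of the larger element
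\EndWhile
\State \Return $c$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:untie}
However the tied pairs are chosen, \textsf{Untie} stops after at most $k$ steps and returns $f_{in}$.
\end{lemma}
\begin{proof}
We claim that $c\ge f_{in}$ throughout. This holds initially by~\eqref{eq:excess} and because $f_{in}\le m$. Suppose that a step verifies $x\prec y$, where $c(x)=c(y)>0$. Either $f_{in}(y)=0<c(y)$, or
\[
f_{in}(y)<f_{in}(x)\le c(x)=c(y).
\]
In both cases, decreasing $c(y)$ preserves the claim.

The sum $\sum_x(c(x)-f_{in}(x))$ is therefore never negative. It starts at most $k$ and drops by one in each step, so there are at most $k$ steps. At the end, the positive counters are distinct and at most $m$, so $\sum_x c(x)\le 1+\dots+m=\sum_x f_{in}(x)$. Since $c\ge f_{in}$, this forces $c=f_{in}$.
\end{proof}

The algorithm \textsf{TieSort} runs \textsf{Untie} twice, once as written and once with $d_{out}$ and the reversed order. It then reads the ranks from the two outputs.

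\begin{theorem}[Main theorem]\label{thm:main}
On every graph with $k$ ambiguous simple edges, \textsf{TieSort} finds the true order with at most $2k$ verifications.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:untie} and symmetry, the two runs return $f_{in}$ and $f_{out}$ with at most $k$ verifications each. The positive values of $f_{in}$ give the ranks of the $m$ smallest elements, and those of $f_{out}$ give the ranks of the $m$ largest. Since $2m\ge n-1$, at most one element remains, and it takes the remaining rank.
\end{proof}

Once the degrees have been computed, \textsf{TieSort} runs in $O(n+k)$ time: keep one bucket per counter value, and process the buckets from $m$ down to $1$.

\subsection{\textsf{CandidateSort} Algorithm}\label{sec:cs}

\textsf{CandidateSort}~\cite{VZZ} interleaves two processes until every element is sorted. The $t$-th round of either process has \emph{threshold} $h=\max\{m+1-t,0\}$.\footnote{These are the thresholds in the text of~\cite[Section~3.1]{VZZ}. We follow that text where the formulas in the pseudocode differ from it, for instance by having $\min$ in place of $\max$.} In the ascending process, the \emph{candidates} are the unsorted elements with $d_{in}\ge h$, and the smallest candidate receives rank $t$. In the descending process, they are the unsorted elements with $d_{out}\ge h$, and the largest receives rank $n+1-t$.

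We add the following \emph{stopping rule}: a process does not run a round with threshold zero unless only one element is unsorted. The rule never blocks both processes, because two zero thresholds mean that at least $2m\ge n-1$ elements are sorted.

\begin{theorem}\label{thm:cs}
Under any interleaving, \textsf{CandidateSort} is correct, and the numbers $s_1,s_2,\dots$ of candidates in its rounds with positive threshold satisfy $\sum_j(s_j-1)\le 2k$. With the stopping rule, it uses at most $2k$ verifications if each round scans its candidates, and $O(k)$ verifications if each round builds a binary heap bottom-up. The implied constant is absolute.
\end{theorem}
\begin{proof}
By symmetry, we consider only the ascending process. If all earlier rounds of both processes were correct, then the smallest unsorted element in round $t$ has rank $t$. Its in-degree is at least its value of $f_{in}$, which is $h$, so it is a candidate and is selected. Correctness follows by induction.

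We next simulate the rounds with $h>0$ by steps of \textsf{Untie}. At the start of each round, we maintain $c(x)=\min\{d_{in}(x),h\}$ for every unsorted $x$. This holds in the first round, where $h=m$. The $s$ candidates are then tied at $h$. Verifying the smallest against each of the others makes $s-1$ steps of \textsf{Untie} and restores the condition for $h-1$. By Lemma~\ref{lem:untie}, there are at most $k$ such steps per process.

Finally, a scan costs $s-1$ verifications. Building a heap bottom-up~\cite{Floyd} and popping it costs $O(s)$ verifications for $s\ge2$ and none for $s=1$, so it costs $O(s-1)$. Under the stopping rule, a round with threshold zero is free.
\end{proof}

The pseudocode in~\cite{VZZ} fixes one interleaving, keeps its heaps between rounds, and has no stopping rule. The next proposition, proved in Appendix~\ref{app}, covers that version. No other result depends on it.

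\begin{prop}\label{prop:printed}
With the schedule of~\cite[Algorithm~1]{VZZ}, \textsf{CandidateSort} has the following properties.
\begin{enumerate}
\item It uses no verifications if $k=0$, and $O((k+\nu)\log(\nu+2))$ otherwise. In particular, it uses $O(k)$ verifications for every fixed $\nu$.
\item For all $\nu\ge2$ and $n>2\nu$, it uses at least $\nu-1$ verifications on some input with $k=2$.
\end{enumerate}
\end{prop}

\subsection{JND Model}\label{sec:jnd}

In the setting of~\cite[Section~3.2]{VZZ}, each pair is compared $r\ge1$ times independently. An answer is correct if the two ranks differ by more than an integer $\delta$, and is a fair coin flip otherwise. Conflicting answers produce a two-cycle.

Let $H_\delta$ be the graph with two-cycles on the pairs at rank distance at most $\delta$ and correct simple edges elsewhere. This graph is $\delta$-ambiguous.

\begin{corollary}\label{cor:jnd}
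If $2\delta<n$, then \textsf{TieSort} is always correct in the JND model and uses at most $4n\delta2^{-r}$ verifications in expectation.
\end{corollary}
\begin{proof}
The input arises from $H_\delta$ by making each of its at most $n\delta$ two-cycles simple with probability $2^{1-r}$. Thus $\mathbb{E}[2k]\le 4n\delta2^{-r}$, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Lower Bound}\label{sec:lb}

The construction in~\cite[Theorem~3.9]{VZZ} spends two ambiguous edges to force one verification. We show that one ambiguous edge can force two.

\begin{theorem}\label{thm:lb}
Let $k\ge1$, $\nu\ge2k$, and $n=2\nu+1$. There is an input with $k$ ambiguous simple edges on which every always-correct algorithm uses at least $2k$ verifications.
\end{theorem}
\begin{proof}
Name the elements by their ranks and start from $H_\nu$. For each $i\in\{2,4,\dots,2k\}$, replace the two-cycle on $\{i,i+\nu\}$ by the simple edge $i+\nu\to i$. Counting only simple edges, $i-1$ and $i$ now both have in-neighbors $\{i+\nu,\dots,n\}$ and no out-neighbors. Similarly, $i+\nu$ and $i+\nu+1$ both have out-neighbors $\{1,\dots,i\}$ and no in-neighbors.

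This gives $2k$ pairs of consecutive elements, and exchanging any one pair is an automorphism of the graph. The same graph is therefore a valid input for the order with that pair exchanged. The two orders agree on all other pairs, so the algorithm must verify this one.
\end{proof}

\section{Conclusion}

The $O(k)$ bound comes from a direct accounting. Each ambiguous edge creates two units of excess degree, and each verification of a tie removes one. This proves the theorem of~\cite{VZZ} with the best possible constant, whichever ties are sent to the expert first.

\begin{thebibliography}{10}
\bibitem{AFHN} M.~Ajtai, V.~Feldman, A.~Hassidim, and J.~Nelson. Sorting and selection with imprecise comparisons. \emph{ACM Transactions on Algorithms}, 12(2), 2015.
\bibitem{AK} O.~Amble and D.~E. Knuth. Ordered hash tables. \emph{The Computer Journal}, 17(2):135--142, 1974.
\bibitem{BC} X.~Bai and C.~Coester. Sorting with predictions. arXiv:2311.00749, 2023.
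\bibitem{FRPU} U.~Feige, P.~Raghavan, D.~Peleg, and E.~Upfal. Computing with noisy information. \emph{SIAM Journal on Computing}, 23(5):1001--1018, 1994.
\bibitem{Floyd} R.~W. Floyd. Algorithm 245: Treesort 3. \emph{Communications of the ACM}, 7(12):701, 1964.
\bibitem{HHIRTT} B.~Haeupler, R.~Hlad\'ik, J.~Iacono, V.~Rozho\v{n}, R.~E. Tarjan, and J.~T\v{e}tek. Fast and simple sorting using partial information. arXiv:2404.04552, 2024.
\bibitem{HMP} S.~Hopkins, T.~McConville, and J.~Propp. Sorting via chip-firing. \emph{Electronic Journal of Combinatorics}, 24(3):P3.13, 2017.
\bibitem{KW} A.~G. Konheim and B.~Weiss. An occupancy discipline and applications. \emph{SIAM Journal on Applied Mathematics}, 14(6):1266--1274, 1966.
\bibitem{Peterson} W.~W. Peterson. Addressing for random-access storage. \emph{IBM Journal of Research and Development}, 1(2):130--146, 1957.
\bibitem{VZZ} E.~Vitercik, M.~Zampetakis, and D.~Zhang. Sorting from crowdsourced comparisons using expert verifications. arXiv:2310.14113, 2023.
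\end{thebibliography}

\appendix
\section{Appendix}\label{app}

The schedule of~\cite[Algorithm~1]{VZZ} keeps a \emph{current} process, initially the ascending one. If the current process has exactly one candidate, it runs a round. Otherwise, if the other process has exactly one candidate, that process becomes current and runs a round. If neither does, the current process runs a round and then the other becomes current. In each round, a process inserts its new candidates into its heap and pops one element, which is also deleted from the other heap if present.

\begin{proof}[Proof of Proposition~\ref{prop:printed}]
\emph{Part 1.} If $k=0$, every round with positive threshold has one candidate by Theorem~\ref{thm:cs}. Such a round is available while at least two elements are unsorted. Hence the schedule runs only rounds with one candidate, and these are free.

For general $k$, every wrong simple edge comes from a two-cycle of $H$, so $d_{in}(x)\le n-\rank(x)+\nu$. A candidate in ascending round $t$ has $d_{in}(x)\ge n-\nu-t$, so its rank lies between $t$ and $t+2\nu$. By symmetry, both heaps have size at most $2\nu+1$, and each insertion or removal costs $O(\log(\nu+2))$ verifications.

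Charge each removal to the corresponding insertion. An element inserted in a round with one candidate is inserted and popped for free. The other rounds with positive threshold make at most $\sum_{j:s_j\ge2}s_j\le2\sum_j(s_j-1)\le4k$ insertions. A threshold of zero occurs only when at most $n-m=\nu+1$ elements are unsorted, so such rounds make at most $\nu+1$ insertions into each heap. The bound follows.

\emph{Part 2.} Name the elements by their ranks, and note that $m\ge\nu\ge2$. In $H_\nu$, turn two of the two-cycles into the simple edges $n-2\to n-1$ and $n-1\to n$. The degrees that change become
\[
d_{in}(n-1)=d_{in}(n)=1,\qquad d_{out}(n-1)=m,\qquad d_{out}(n-2)=m-1.
\]
Ascending rounds $1,\dots,m-1$ each have one candidate, so they run first. At each of the next three decisions, both processes have at least two candidates:
\begin{center}
\begin{tabular}{lll}
Ascending candidates & Descending candidates & Round that runs\\ \hline
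$m,\ n-1,\ n$ & $n-1,\ n$ & ascending, selects $m$\\
$m+1,\dots,n$ & $n-1,\ n$ & descending, selects $n$\\
$m+1,\dots,n-1$ & $n-2,\ n-1$ & ascending, selects $m+1$
\end{tabular}
\end{center}
In the last row, the heap finds the minimum of $\nu$ elements, of which only $n-1$ has appeared in an earlier verification. This takes at least $\nu-1$ verifications.
\end{proof}

\end{document}
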